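# A Short Proof that Universal Portfolios Can Be Computed Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Vempala showed that a random walk on a grid earns, in polynomial time and with high probability, at least $1-\epsilon$ times the wealth of Cover's Universal algorithm. Their proof adds a lengthy discretization argument to a mixing theorem of Frieze and Kannan. We replace both with one short proof, for the same algorithm and a range of parameters that contains theirs. The main step bounds the entropy of a function on the grid by the average of its largest one-step change. It comes from the Prékopa–Leindler inequality by random rounding. No theorem on sampling, isoperimetry or mixing is assumed.

## 1. Introduction

An investor following a constant rebalanced portfolio (CRP) trades every day to restore fixed proportions among her stocks. This can pay even when no stock grows. Suppose that two stocks take turns, one tripling while the other falls to a third. Each is back at its starting price every second day, yet an even split, restored daily, grows by a factor of $5/3$ per day. Cover's UNIVERSAL algorithm [7] competes with all CRPs at once. With $n$ stocks and $T$ days, it earns at least $(T+1)^{-(n-1)}$ times as much as the best of them [8].

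UNIVERSAL is defined by an integral in $n-1$ dimensions. Kalai and Vempala [14] proved that a random walk, which they call R-UNIVERSAL, approximates it in polynomial time. Their analysis compares the grid with the simplex and then estimates the parameters in a theorem of Frieze and Kannan [9]. That theorem, the subject of a separate paper, supplies the rapid mixing. The sampling approach was extended to other investment strategies in [1].

Later work has not, to our knowledge, shortened this proof. One can substitute a newer sampler for log-concave densities [17, 16], but that changes the algorithm and again leaves the mixing to a substantial outside theorem. There are also faster algorithms whose regret has the same order as that of UNIVERSAL [12, 13], but they do not guarantee a $1-\epsilon$ fraction of its wealth.

Our contribution is a short, complete proof of the theorem of Kalai and Vempala, mixing included. Beyond calculus it uses three textbook inequalities: those of Chernoff, Pinsker, and Prékopa–Leindler. The last is the only geometric input, and we include its proof.

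## 2. Notation and Definitions

There are $n\ge2$ stocks and $T\ge 1$ days. Put $d=n-1$ and $N=n+T$. Logarithms are natural. On day $i$, the price of stock $j$ is multiplied by $x_i^j\ge0$. We assume that no vector $x_i$ is zero, since otherwise every strategy ends with nothing.

The set of portfolios is $\Delta=\{v\in\mathbb R_+^n:\sum_j v^j=1\}$. Volumes, derivatives and distances on $\Delta$ and its dilates $\lambda\Delta$ refer to the first $d$ coordinates. In particular, $\Delta$ has $\ell_1$-diameter at most 2.

After $t$ days, the CRP with proportions $v$ has wealth
$$P_t(v)=\prod_{i=1}^t v\cdot x_i .$$
This is a homogeneous polynomial of degree $t$ with nonnegative coefficients. So, for $v,w\in\mathbb R^n_+$,
$$v\le\lambda w\text{ coordinatewise}\quad\Longrightarrow\quad P_t(v)\le\lambda^tP_t(w).\tag{1}$$

## 3. Universal portfolios

Cover's algorithm averages all portfolios, weighting each by its wealth so far.

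**Definition 1 (UNIVERSAL)** *For $0\le t<T$, the portfolio held on day $t+1$ is*
$$u_t=\frac{\int_\Delta v\,P_t(v)\,dv}{\int_\Delta P_t(v)\,dv}.$$

Its final wealth is $\prod_{t<T}u_t\cdot x_{t+1}$.

## 4. Efficient Approximation

The algorithm of [14] uses a spacing $\delta>0$ and a margin $\delta_0>0$. It walks on the grid
$$\Omega=\{z\in\Delta:\ z^j\in\tfrac1n+\delta\mathbb Z\text{ and }z^j\ge\delta_0\text{ for all }j\le n\},$$
guided by the damped wealth
$$Q_t(v)=P_t(v)\min\Big\{1,\ \exp\frac{v^n-2\delta_0}{n\delta}\Big\}.$$
Two points of $\Omega$ are *neighbors* if they differ by $\pm\delta(e_j-e_n)$ for some $j\le d$.

> **R-UNIVERSAL$(\delta_0,\delta,m,S)$.** On day $t+1$, hold the average of the endpoints of $m$ independent runs of this walk.
>
> 1. Set $r$ to $\sigma=(1/n,\dots,1/n)$.
> 2. Repeat $S$ times:
>    - (a) Pick $j\le d$ and a sign uniformly at random, and let $r'=r\pm\delta(e_j-e_n)$.
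>    - (b) If $r'\in\Omega$, replace $r$ by $r'$ with probability $\min\{1,Q_t(r')/Q_t(r)\}$.

The pseudocode in [14] prints the ratio in (b) upside down. The rule above is the one described in their Section 5.2 and used in their analysis.

Let $\pi_t$ be the distribution on $\Omega$ proportional to $Q_t$. The walk is reversible with respect to $\pi_t$, because $Q_t(r)\min\{1,Q_t(r')/Q_t(r)\}$ is symmetric in $r$ and $r'$. We write $r_s$ for its position after $s$ steps, and drop the subscript $t$ when the day is fixed.

## 5. Analysis

**Theorem 2** *There is a constant $A$ with the following property. Let $0<\epsilon,\eta<1$ and $0<\delta\le1/e$, and suppose that*
$$\delta_0\le\frac{\epsilon}{8nTN},\qquad \delta\log\frac1\delta\le\frac{\delta_0}{AnN},\qquad m\ge\frac{16T^2N}{\epsilon^2}\log\frac{nT}\eta,\qquad S\ge\frac{An}{\delta^2}\log\frac1\delta .$$
*Then, with probability at least $1-\eta$, R-UNIVERSAL earns at least $1-\epsilon$ times the wealth of UNIVERSAL.*

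This contains the main theorem of [14] (their Theorem 2), which draws the same conclusion from the stronger hypotheses
$$\delta_0\le\frac{\epsilon}{8nTN^2},\qquad \delta\log\frac1\delta=\frac{\epsilon\delta_0}{AN^2},\qquad m\ge\frac{64T^2N}{\epsilon^2}\log\frac{nT}\eta,\qquad S\ge\frac{An}{\delta^2}\log\frac N{\epsilon\delta}.$$
There $\delta$ means the small root of the equation. At the other root the walk cannot move.

From now on we assume the hypotheses of Theorem 2 with $A=10^{11}$, and we put $M=\delta^{-N}$. The condition on $\delta$ gives
$$nN\delta\le\delta_0/A,\qquad e^{-\delta_0/(2n\delta)}\le M^{-A/2},\qquad \delta\log M\le1.\tag{2}$$
Theorem 2 is the combination of Theorems 4 and 10.

### 5.1 Overview of the analysis

The algorithm only needs the mean of $r_S$ to be nearly right. Section 5.3 shows that the mean of $\pi$ is good enough, by comparing two Riemann sums with integrals over dilates of $\Delta$.

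Section 6 follows the entropy $H$ of the walk relative to $\pi$. We bound $H$ by the *first* power of a discrete gradient, while each step lowers $H$ by about the *square* of that gradient. So $H$ falls by order $\delta^2H^2/n$ per step. This leads to a small constant in $O(n/\delta^2)$ steps, a number that does not depend on the initial entropy. No spectral gap, conductance, log-Sobolev constant or bound on $\min\pi$ is needed.

Several ingredients are borrowed.

- Scaling the simplex is an idea of Blum and Kalai [3]. The estimates in Lemma 6 and the final Chernoff bound follow [14]. Entropy methods for this walk go back to [9].
- Lemma 7 is known. It follows from inequality (4) of Barthe and Kolesnikov [2], and has relatives for sets in [4, 15]. We prove it by the method of Bobkov and Ledoux [6].
- Our discrete gradient is the one used in [5]. For vertex expansion applied to the uniform walk on a box, see [19].
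- The change of measure in Lemma 8 is that of Holley and Stroock [11]. The square-root bound on entropy loss in Lemma 9 is in the manner of Miclo [18].

What we believe to be new is the grid inequality of Lemma 8, its proof by rounding, and the direct route from it to the theorem.

### 5.2 Summary of classical tools

For a random variable $G\ge0$, let $\operatorname{Ent}G=\mathrm E[G\log G]-\mathrm EG\log \mathrm EG$. A subscript names the underlying measure. Let $\phi(p,q)=p\log(p/q)-p+q$, with $\phi(0,q)=q$. Applying $\log s\le s-1$ at $s=\sqrt{q/p}$ and at $s=p/q$ gives
$$(\sqrt p-\sqrt q)^2\le\phi(p,q)\le (p-q)^2/q.\tag{3}$$
For $c>0$ we have $\mathrm E\,\phi(G,c)=\operatorname{Ent}G+\phi(\mathrm EG,c)$. Therefore
$$\operatorname{Ent}G\le \mathrm E\,\phi(G,c),\quad\text{with equality at }c=\mathrm EG.\tag{4}$$

*Pinsker's inequality* says that $\mathrm E|G-1|\le\sqrt{2\operatorname{Ent}G}$ when $\mathrm EG=1$. *Chernoff's bound* says that, for $0<\alpha<1$, the average of $m$ independent $[0,1]$-valued variables of mean $p$ is below $(1-\alpha)p$ with probability at most $e^{-mp\alpha^2/2}$.

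**Theorem 3 (Prékopa–Leindler; see [10])** *Let $0<\theta<1$. Let $F_0,F_1,F\ge0$ be bounded Borel functions of bounded support on $\mathbb R^d$, with $F((1-\theta)v+\theta w)\ge F_0(v)^{1-\theta}F_1(w)^\theta$ for all $v,w$. Then $\int F\ge(\int F_0)^{1-\theta}(\int F_1)^\theta$.*

**Proof.** We recall the standard argument. For $d=1$, discard the trivial case and scale so that $\sup F_0=\sup F_1=1$. Take $0<s<1$ and nonempty compact sets $U\subset\{F_0>s\}$ and $V\subset\{F_1>s\}$. Then $\{F>s\}$ contains $(1-\theta)U+\theta\min V$ and $(1-\theta)\max U+\theta V$, which share just one point. Hence $|\{F>s\}|\ge(1-\theta)|\{F_0>s\}|+\theta|\{F_1>s\}|$. Integrate over $s$ and use the inequality of arithmetic and geometric means.

For $d>1$, the one-dimensional case shows that the integrals over the last coordinate satisfy the hypothesis in dimension $d-1$, and induction applies. $\square$

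### 5.3 Approximating the mean suffices

**Theorem 4** *Suppose that $|\mathrm E\,r_S^j-\mathrm E_\pi z^j|\le\delta_0$ for every day and every stock $j$. Then the conclusion of Theorem 2 holds.*

One lemma is needed.

**Lemma 5** *For every day and stock, $u^j\ge1/N$ and $\mathrm E_\pi z^j\ge(1-\frac{\epsilon}{4T})u^j$.*

**Proof.** A monomial $v^\alpha$ of degree $t$ has $\int_\Delta v^\alpha\,dv=\alpha_1!\cdots\alpha_n!/(t+d)!$. Multiplying it by $v^j$ multiplies this integral by $(\alpha_j+1)/(t+n)\ge1/N$. Summing over the monomials of $P$ gives $u^j\ge 1/N$.

For the second claim, note that a homogeneous polynomial $F$ of degree $k\le T$ has $\int_{\lambda\Delta}F=\lambda^{k+d}\int_\Delta F$, where $k+d\le N$.

To each $z\in\Omega$ assign the cube of points $v\in(1+n\delta)\Delta$ with $z^i\le v^i<z^i+\delta$ for $i\le d$. These conditions force $v^n\ge z^n$. So the cube has volume $\delta^d$, and $P(v)\ge Q(z)$ on it. The cubes are disjoint, whence
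$$\delta^d\sum_{z\in\Omega} Q(z)\le(1+n\delta)^N\int_\Delta P(v)\,dv .$$

Next let $\gamma=(n+1)\delta_0+n\delta$. Given $v\in(1-\gamma)\Delta$, round $v^i+\delta_0$ up to $z^i\in\frac1n+\delta\mathbb Z$ for each $i\le d$. Then
$$z^n=1-\sum_{i\le d}z^i\ge v^n+\gamma-d(\delta_0+\delta)\ge v^n+2\delta_0 .$$
Thus $z\in\Omega$, $z\ge v$ and $Q(z)=P(z)$. The points $v$ that yield a given $z$ have volume at most $\delta^d$, whence
$$\delta^d\sum_{z\in\Omega} z^jQ(z)\ge(1-\gamma)^N\int_\Delta v^jP(v)\,dv .$$

Dividing, and using $2n\delta\le\delta_0$, we get $\mathrm E_\pi z^j/u^j\ge1-N(\gamma+n\delta)\ge1-2nN\delta_0\ge1-\frac{\epsilon}{4T}$. $\square$

**Proof (of Theorem 4).** Let $\alpha=\epsilon/(2T)$. By Lemma 5 we have $\delta_0\le\frac{\epsilon}{4T}u^j$, and then $\mathrm E\,r_S^j\ge(1-\alpha)u^j\ge1/(2N)$. By Chernoff's bound, the weight that the algorithm gives stock $j$ is below $(1-\alpha)^2u^j$ with probability at most $e^{-m\alpha^2/(4N)}\le\eta/(nT)$. With probability at least $1-\eta$, this happens for no stock on any day. The ratio of the final wealths is then at least $(1-\alpha)^{2T}\ge1-\epsilon$. $\square$

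## 6. The time per sample

Fix a day. We first collect what we need to know about $Q$. Let $B=\{z\in\Omega:z^n<3\delta_0/2\}$ be the layer along the slanted face of the simplex.

**Lemma 6**

*(a) $Q$ is log-concave on $\Delta$.*

*(b) If $z\in\Omega$, $y\in\Delta$ and $|y^j-z^j|\le\delta$ for all $j\le d$, then $1/3\le Q(y)/Q(z)\le3$.*

*(c) $\pi(\sigma)\ge1/(\delta M)$ and $\pi(B)\le M^{-3}$.*

**Proof.** (a) $\log Q$ is a sum of logarithms of linear functions, plus a minimum of two affine functions.

(b) All $n$ coordinates differ by at most $n\delta$. So the damping factors differ by a factor of at most $e$. By (1), $P(y)/P(z)$ lies between $(1-n\delta/\delta_0)^T$ and $(1+n\delta/\delta_0)^T$. By (2), both lie in $[e/3,3/e]$.

(c) Every $z\in\Omega$ has $z\le n\sigma$, so $P(z)\le n^TP(\sigma)\le\delta^{-T}Q(\sigma)$. As $|\Omega|\le\delta^{-d}$, we get $\sum_\Omega P\le\delta M\,Q(\sigma)$. Now use $Q\le P$ on $\Omega$, and $Q\le M^{-A/2}P$ on $B$, which holds by (2). $\square$

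Log-concavity enters through the next inequality.

**Lemma 7** *Let $\mu$ be a probability measure with a continuous log-concave density $q$ on a convex body $K\subset\Delta$. Every positive Lipschitz function $g$ on $K$ satisfies*
$$\operatorname{Ent}_\mu g\le2\,\mathrm E_\mu\max_{j\le d}|\partial_jg| .$$

**Proof.** Scale so that $\mathrm E_\mu g=1$. For $y\in K$, let $g_\theta(y)$ be the maximum of $g$ over the points of $K$ within $\ell_1$-distance $2\theta$ of $y$. If $y=(1-\theta)v+\theta w$ with $v,w\in K$, then $v$ is such a point, so
$$g_\theta(y)^{1-\theta}q(y)\ge\big(g(v)q(v)\big)^{1-\theta}q(w)^\theta .$$
Theorem 3 gives $\mathrm E_\mu\, g_\theta^{1-\theta}\ge1$. In other words, $(g_\theta^{1-\theta}-g)/\theta$ has nonnegative mean.

These quotients are uniformly bounded, since $g$ is Lipschitz and bounded away from zero. At interior points where $g$ is differentiable, $g_\theta=g+2\theta\max_j|\partial_jg|+o(\theta)$. So as $\theta\to0$ the quotients tend to $2\max_j|\partial_jg|-g\log g$ almost everywhere. Bounded convergence finishes the proof. $\square$

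We now carry this to the grid. A *density* is a function $f\ge0$ on $\Omega$ with $\mathrm E_\pi f=1$. For any function $f$ on $\Omega$, put
$$Df(z)=\max\{|f(z')-f(z)|:z'\text{ is a neighbor of }z\}.$$

**Lemma 8** *Every density $f\le M$ satisfies*
$$\operatorname{Ent}_\pi f\le\frac{27}\delta\,\mathrm E_\pi Df+\frac1{16}.$$

**Proof.** By continuity we may assume $f>0$. Let $a$ be the least number in $\frac1n+\delta\mathbb Z$ that is at least $\delta_0$. Draw $Y$ with density proportional to $Q$ from
$$K=\{y\in\Delta:\ y^j\ge a-\delta/2\text{ for }j\le d,\ \ y^n\ge\delta_0+d\delta\}.$$
Round its first $d$ coordinates independently. A coordinate below $a$ goes to $a$. Any other goes up or down to an adjacent point of $a+\delta\mathbb Z$, with the probabilities that preserve its mean. The resulting portfolio $Z$ always lies in $\Omega$.

*The entropy of $f(Z)$.* Switching the direction in which one coordinate is rounded changes $f(Z)$ by at most $Df(Z)$. We use this fact twice.

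First, the function $g(y)=\mathrm E[f(Z)\mid Y=y]$ is continuous and piecewise multilinear. The quantity $\delta\,\partial_jg(y)$ is the expected effect of rounding coordinate $j$ up rather than down, or zero if $y^j<a$. Hence $\delta\max_j|\partial_jg(y)|\le \mathrm E[Df(Z)\mid Y=y]$, and Lemma 7 gives
$$\operatorname{Ent}g(Y)\le\frac2\delta\,\mathrm E\,Df(Z).$$

Second, consider the martingale $G_j=\mathrm E[f(Z)\mid Y,Z^1,\dots,Z^j]$, which runs from $G_0=g(Y)$ to $G_d=f(Z)$. Given $Y,Z^1,\dots,Z^{j-1}$, the variable $G_j$ takes at most two values, and the gap $w_j$ between them satisfies $\mathrm Ew_j\le \mathrm E\,Df(Z)$. Since $\log(G_j/G_{j-1})\le w_j/G_{j-1}$,
$$\operatorname{Ent}G_j-\operatorname{Ent}G_{j-1}=\mathrm E\Big[G_j\log\frac{G_j}{G_{j-1}}\Big]\le \mathrm Ew_j\le \mathrm E\,Df(Z).$$
Adding these bounds and using $d\le1/\delta$, we obtain
$$\operatorname{Ent}f(Z)\le\frac3\delta\,\mathrm E\,Df(Z).\tag{5}$$

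*From $Z$ to $\pi$.* Fix $z\in\Omega$. On the orthant $[a-\delta/2,\infty)^d$, the probability that $y$ is rounded to $z$ is a product of $d$ functions of one variable. Each has integral $\delta$: it is a tent of height 1 and base $2\delta$ or, when $z^j=a$, half a tent and a flat piece of length $\delta/2$. If $z\notin B$, the support of the product lies in $K$, because $4d\delta\le\delta_0$. With $\lambda=\delta^d\sum_\Omega Q/\int_KQ$, Lemma 6(b) therefore gives
$$\Pr[Z=z]\le3\lambda\,\pi(z)\ \text{ on }\Omega,\qquad \Pr[Z=z]\ge\frac\lambda3\,\pi(z)\ \text{ on }\Omega\setminus B.\tag{6}$$

Summing the first bound shows $\lambda\ge1/3$. By the second, $c=\mathrm Ef(Z)$ satisfies $M\ge c\ge(1-M\pi(B))/9\ge1/10$. So $0\le\phi(f,c)\le10M^2$ by (3). Now (4), (5), (6) and Lemma 6(c) give
$$\operatorname{Ent}_\pi f\le \mathrm E_\pi\phi(f,c)\le\frac3\lambda\operatorname{Ent}f(Z)+10M^2\pi(B)\le\frac{27}\delta\,\mathrm E_\pi Df+\frac{10}M ,$$
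and $10/M\le1/16$. $\square$

Let $W$ be the transition matrix of the walk. By reversibility, one step turns a density $f$ into $Wf$. The walk may be nearly periodic, so in the analysis we also use the lazy step $L=(I+W)/2$. These two operators commute, fix constants, and preserve densities and upper bounds. Neither increases the norm $\|f\|=\mathrm E_\pi|f|$.

Put $\kappa=10^{-9}\delta^2/n$, $\tau=\lceil8/\kappa\rceil$ and $R=W^\tau L$.

**Lemma 9** *Every density $f\le M$ satisfies $\|Rf-1\|\le1/2$.*

**Proof.** Let $f_s=W^sf$ and $H_s=\operatorname{Ent}_\pi f_s$. By Pinsker's inequality, it is enough to find $s\le\tau$ such that $f_s$ or $Lf_s$ has entropy at most $1/8$.

If $H_s-H_{s+1}\ge\kappa H_s^2$ for all $s<\tau$, then $1/H_s$ grows by at least $\kappa$ per step, unless $H_s$ reaches zero. So $H_\tau\le1/8$, and we are done.

Otherwise, fix $s<\tau$ with $H_s-H_{s+1}<\kappa H_s^2$, and let $h=\sqrt{Lf_s}$. Let $(X,X')$ be one step of the walk started from $\pi$. This pair is exchangeable, and $f_{s+1}(X')=\mathrm E[f_s(X)\mid X']$. By (3),
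$$H_s-H_{s+1}=\mathrm E\,\phi\big(f_s(X),f_{s+1}(X')\big)\ge \mathrm E\Big(\sqrt{f_s(X)}-\sqrt{f_{s+1}(X')}\Big)^2 .$$
By exchangeability, the right side is half the mean squared distance between the plane vectors
$$\Big(\sqrt{f_s(X)},\sqrt{f_{s+1}(X)}\Big)\quad\text{and}\quad\Big(\sqrt{f_{s+1}(X')},\sqrt{f_s(X')}\Big).$$
Their lengths are $\sqrt2\,h(X)$ and $\sqrt2\,h(X')$. By Lemma 6(b), the walk moves to each neighbor with probability at least $1/(6n)$. The triangle inequality thus gives
$$H_s-H_{s+1}\ge \mathrm E\big(h(X)-h(X')\big)^2\ge\frac{J}{6n},\qquad\text{where }J=\mathrm E_\pi(Dh)^2 .$$

Our choice of $s$ now implies $\sqrt J\le10^{-4}\delta H_s$. This is at most 1, by (2) and $H_s\le\log M$. Since $D(h^2)\le2h\,Dh+(Dh)^2$ and $\mathrm E_\pi h^2=1$, Cauchy–Schwarz gives $\mathrm E_\pi D(h^2)\le2\sqrt J+J\le3\sqrt J$. By Lemma 8,
$$\operatorname{Ent}_\pi h^2\le\frac{H_s}{100}+\frac1{16}.$$
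On the other hand $f_s+f_{s+1}=2h^2$, so
$$H_s\le H_s+H_{s+1}\le \mathrm E_\pi\big[2h^2\log(2h^2)\big]\le2\operatorname{Ent}_\pi h^2+2 .$$
Together these force $\operatorname{Ent}_\pi h^2\le1/8$. $\square$

Repeating this lemma gives the hypothesis of Theorem 4.

**Theorem 10** *For every stock $j$, $\ |\mathrm E\,r_S^j-\mathrm E_\pi z^j|\le\delta_0$.*

**Proof.** Let $f$ be the density of the point mass at $\sigma$. Put $g_i=R^if-1$ and $\beta_i=\|g_i\|/2$, so that $1\ge\beta_0\ge\beta_1\ge\cdots$. By Lemma 6(c), $|g_i|\le\delta M$. If $\beta_i\ge\delta$, the positive and negative parts of $g_i/\beta_i$ are therefore densities bounded by $M$. Applying Lemma 9 to both gives $\beta_{i+1}\le\beta_i/2$. Hence $\beta_k\le\delta$ for $k=\lceil\log_2(1/\delta)\rceil$.

Since $S\ge k\tau$, it follows that $\|W^SL^kf-1\|\le2\delta$. But $W^SL^kf$ is the density of $r_{S+\xi}$, where $\xi$ is the number of heads in $k$ fair coin tosses independent of the walk. So $\mathrm E\,r^j_{S+\xi}$ is within $\delta$ of $\mathrm E_\pi z^j$. The $\xi$ extra steps move each coordinate by at most $k\delta$. The total error is at most $(k+1)\delta\le2\delta\log(1/\delta)\le\delta_0$. $\square$

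This completes the proof of Theorem 2.

## 7. Practical considerations

Evaluating $Q_t$ takes $O(nT)$ operations, so a day costs $O(mSnT)$. Up to logarithmic factors, the best parameters in Theorem 2 make this $n^6T^5N^5/\epsilon^4$, compared with $n^4T^5N^9/\epsilon^6$ for the parameters of [14]. The saving comes from the coarser grid. The bound remains far too large to guide an implementation, and we have not tried to optimize the constant $A$.

## 8. Conclusions

We have proved that R-UNIVERSAL earns at least $1-\epsilon$ times the wealth of UNIVERSAL with probability at least $1-\eta$, in time polynomial in $n$, $T$, $1/\epsilon$ and $\log(1/\eta)$. Homogeneity and monotonicity of the wealth control the discretization, and log-concavity controls the walk.

Kalai and Vempala suggest that the damping in $Q_t$ may be unnecessary. Our proof needs it only for the bound on $\pi(B)$ in Lemma 6(c), but does not remove it.
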